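# Minimax Rate Exponents for Panel Data Models with Nonlinear and Possibly Nonstationary Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When common factors enter a panel regression linearly, unit roots in the factors do not slow down common correlated effects (CCE) estimation. We show that they can slow down every estimator when each unit responds to the factors through its own unknown function, and we determine the loss. The setting has $m$ latent factors, response functions with bounded derivatives and Hölder smoothness $\lambda>1$, a uniform rank condition, cross-sectionally independent errors, and $T\asymp N^\rho$ with $0<\rho\le1$. The factors are a trend plus independent noise with a smooth density, and their rate of recurrence is described by one index. This covers stationary, integrated and cointegrated Gaussian vector autoregressions. We obtain the minimax rate for the slope up to arbitrarily small powers of $N$. With no drift and at most one stochastic trend, enough smoothness gives the $\sqrt{NT}$ rate. With a drift or two stochastic trends, no finite smoothness does. A new CCE estimator based on determinants attains the slower rates when $m$, $\lambda$ and the index are known. When undersmoothed, it supports Wald inference.

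**JEL Classification:** C13; C14; C33

## 1. Introduction

Let $y_{i,t}\in\mathbb R$ and $x_{i,t}\in\mathbb R^d$ be observed for units $i=1,\dots,N$ and periods $t=1,\dots,T$, and suppose that

$$y_{i,t}=x_{i,t}'\beta+g_i(f_t)+\varepsilon_{i,t},\tag{1.1}$$

$$x_{i,t}=G_i(f_t)+v_{i,t}.\tag{1.2}$$

The factors $f_t\in\mathbb R^m$ are unobserved. The functions $g_i$ and $G_i$ are smooth, unknown and unrelated across units. The parameter of interest is $\beta$.

Two strands of work bear on this model. The first takes $g_i$ and $G_i$ to be linear. The CCE estimator of Pesaran (2006) then controls for the factors with cross-sectional averages. One of its attractions is that the researcher need not know whether the factors are stationary (Kapetanios, Pesaran and Yamagata, 2011; Westerlund, 2018).

The second strand allows nonlinearity. Maschmann and Westerlund (2025), henceforth MW, apply a sieve to the averages. They prove $\sqrt{NT}$-normality for stationary factors and $T/N\to0$. Their simulations suggest to them that stationarity can be relaxed. The question matters in their own application, where the averages trend and the data are therefore differenced.

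This paper determines how well $\beta$ can be estimated when the factors are both nonlinear and nonstationary. The answer depends on a *recurrence index* $\kappa\in[0,1]$, which says that a typical unit ball visited by the factors is visited about $T^\kappa$ times. Stationary factors have $\kappa=1$. One driftless stochastic trend gives $\kappa=1/2$. A drift, or two or more stochastic trends, gives $\kappa=0$.

Our main result gives the minimax rate, up to factors $N^{\eta}$ with $\eta>0$ arbitrary, for every $\kappa$, every smoothness $\lambda>1$, every $m\le d+1$ and every shape $T\asymp N^\rho$ with $0<\rho\le1$. It assumes cross-sectionally independent errors, bounded derivatives, a uniform rank condition and a smooth irregular component in the factors. It has three main consequences.

1. The rate $\sqrt{NT}$ is attainable if $4\lambda\kappa\rho>m(1+\rho)$, and unattainable under the reverse strict inequality. One stochastic trend thus doubles this smoothness threshold, and a second makes it infinite.
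2. When $\kappa=0$, the benefit of smoothness is limited. If $N\asymp T$ and $\lambda\ge2$, the best error is $N^{-7/8}$, $N^{-3/4}$, $N^{-5/8}$ and $N^{-1/2}$ for $m=1,2,3,4$. The parametric error would be $N^{-1}$.
3. When $\kappa=0$ and $m\ge4$, the best error is $T^{-2\lambda/(4\lambda+m-4)}$. Raising $N$ from order $T$ to any higher power of $T$ does not improve it.

The lower bounds hold even if the factors are observed. The estimators learn about the factors only through cross-sectional averages.

Nonparametric heterogeneity of the form $g(\gamma_i,f_t)$ is studied by Freeman and Weidner (2023), Beyhum and Mugnier (2025), Freeman and Kristensen (2026) and Chen and Freeman (2026). Those papers also restrict how the functions vary across units. MW do not, and our lower bounds use this freedom. The role of recurrence in nonparametric regression is known from Karlsen, Myklebust and Tjøstheim (2007). Chen, Gao and Li (2012) obtain the parametric rate for a single partially linear time series with an observed null recurrent covariate. We know of no earlier minimax result for (1.1)–(1.2) with nonstationary factors.

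Technically, the closest work concerns variance and functional estimation for one regression function with an observed independent design. See Robins et al. (2009), Shen et al. (2020), Aronow and Lopatto (2026) and Dobriban et al. (2026). Our term $\delta_1$ below is the panel analogue of the rate in the first two papers, and the last one also works on two scales. A panel adds a further obstacle. All units share one factor path, so the error caused by that path does not average out over units.

Section 2 introduces the estimators, and Section 3 contains the assumptions and results. Section 4 relates them to the designs in MW, and Section 5 concludes. Appendix A proves the main results and Appendix B the auxiliary ones.

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The constants $c,C>0$ may change from line to line. We abbreviate "with probability approaching one" to w.p.a.1. The largest integer strictly below $\lambda$ is $k$. The objects $y_i$, $X_i$, $\varepsilon_i$, $V_i$, $F$, $g_i(F)$ and $G_i(F)$ stack the $T$ periods in rows.

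## 2. Motivation and Estimation Procedure

Put $z_{i,t}=[y_{i,t},x_{i,t}']'$. Then $z_{i,t}=\mathcal G_i(f_t)+u_{i,t}$, where $\mathcal G_i=[g_i+\beta'G_i,\,G_i']'$ and $u_{i,t}=[\varepsilon_{i,t}+\beta'v_{i,t},\,v_{i,t}']'$.

Both of our estimators solve $\sum_iX_i'W(y_i-X_i\beta)=0$ for suitable $T\times T$ matrices $W$. The task is to make $G_i(F)'Wg_i(F)$ small. Under linearity, any two periods are informative about each other. Under smoothness alone, only periods with nearby factor values are.

The distance from a typical $f_t$ to its nearest neighbor is about $h\approx T^{-\kappa/m}$. A sieve at this resolution leaves a bias of order

$$a\equiv T^{-2\lambda\kappa/m}.$$

This is harmless if $a\ll(NT)^{-1/2}$, but it does not even vanish when $\kappa=0$. One must then use the rare periods that have an unusually close neighbor. For $r<1$, about $Tr^m$ periods have a neighbor within distance $hr$. Using only these periods produces three errors:

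$$E_1=ar^{2\lambda},\qquad E_2=\frac1{\sqrt{NTr^m}},\qquad E_3=\frac{ar^2}{\sqrt{Tr^m}}.\tag{2.1}$$

The term $E_2$ is idiosyncratic noise. Each close pair also carries a factor component of size $ar^2$. Extrapolating to $r=0$ reduces the mean of that component to $E_1$. Its fluctuation around the mean is $E_3$, which does not involve $N$.

**Step 1 (Factor proxies).** Divide the units into a fixed number $J$ of folds whose sizes differ by at most one. For a fold $I$, let $\widehat f_t$ be the average of $z_{i,t}$ over $i\notin I$.

**Step 2 (Local sieve estimator).** Partition $\mathbb R^{d+1}$ into cubes of side $b$. Let $M_I$ be the least squares annihilator of all functions of $\widehat f_t$ that are polynomials of degree at most $k$ on each cube. Define

$$\widehat\beta_S=\Big(\sum_I\sum_{i\in I}X_i'M_IX_i\Big)^{-1}\sum_I\sum_{i\in I}X_i'M_Iy_i.$$

This is a cross-fitted version of the estimator of MW. The next two steps replace it when recurrence is too weak.

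**Step 3 (Determinant contrasts).** Fix one fold $I$ and bandwidths $h$ and $r$. Let $p(\cdot)$ list the $q=\binom{m+k}{m}$ monomials of degree at most $k$ on $\mathbb R^m$. Let $\pi$ range over the coordinate projections $\mathbb R^{d+1}\to\mathbb R^m$, and let $\mathbf t=(t_0,\dots,t_q)$ range over ordered tuples of distinct periods. Define $c_{\mathbf t,\pi}\in\mathbb R^T$ by

$$c_{\mathbf t,\pi}'y=\det\Big[\,p\big(\pi(\widehat f_{t_j}-\widehat f_{t_q})/h\big)',\ y_{t_j}\Big]_{j=0}^{q}\qquad\text{for all }y\in\mathbb R^T.$$

Let $\chi:\mathbb R^{d+1}\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Set

$$\omega_{\mathbf t}(r)=r^{-m}\chi\Big(\frac{\widehat f_{t_1}-\widehat f_{t_0}}{hr}\Big)\prod_{j\ne1}\chi\Big(\frac{\widehat f_{t_j}-\widehat f_{t_q}}h\Big),\qquad W(r)=\sum_{\mathbf t,\pi}\omega_{\mathbf t}(r)\,c_{\mathbf t,\pi}c_{\mathbf t,\pi}'.$$

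**Step 4 (Extrapolation and estimation).** With $Q=\lceil2\lambda\rceil+1$ and $\gamma_l=(-1)^{l-1}\binom Ql$, define

$$W=\sum_{l=1}^Q\gamma_lW(lr),\qquad \widehat\beta_D=\Big(\sum_{i\in I}X_i'WX_i\Big)^{-1}\sum_{i\in I}X_i'Wy_i.$$

An estimator is set to zero if its matrix is singular. The coefficients satisfy $\sum_l\gamma_l=1$ and $\sum_l\gamma_ll^j=0$ for $1\le j<Q$.

The contrast in Step 3 is the difference between periods $t_1$ and $t_0$, corrected by polynomial interpolation through the other periods. Writing it as a determinant avoids inverting a local design matrix. This matters because the proxies lie near an unknown $m$-dimensional surface, on which some projections $\pi$ may be degenerate.

**Remark 1.** Several ingredients are borrowed. Differencing close observations appears in Yatchew (1997), and bandwidth extrapolation of such differences in Honoré and Powell (2005). Our bound on the contrasts is the determinant argument of Bombieri and Pila (1989). Giné and Nickl (2008) use the fact that integration doubles smoothness in a quadratic functional. Lemma A4 is a nonlinear version, which is needed because the proxies are a nonlinear transformation of the factors.

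## 3. Assumptions and Asymptotic Results

Throughout, $d$, $m$, $\lambda>1$, $\rho\in(0,1]$ and $L\ge10$ are fixed, $T\asymp N^\rho$, and $J\ge4L^2$.

**Assumption 1 (Idiosyncratic errors).** The $2N$ vectors $\varepsilon_i$ and $\operatorname{vec}V_i$ have mean zero and are mutually independent. They are independent of the factors and of their components in Assumption 4. For each such vector $\xi$ and each unit vector $w$, $\mathbb E(w'\xi)^2\ge1/L$ and $\mathbb E(w'\xi)^4\le L$.

**Assumption 2 (Function class).** We have $\|\beta\|\le L$. Each $\mathcal G_i$ is nonrandom, and its derivatives of orders $1,\dots,k$ are bounded by $L$ on $\mathbb R^m$. Its $k$th derivative is Hölder continuous with exponent $\lambda-k$ and constant $L$.

**Assumption 3 (Rank condition).** We have $m\le d+1$, and $\overline{\mathcal G}=N^{-1}\sum_i\mathcal G_i$ satisfies $\|\overline{\mathcal G}(f)-\overline{\mathcal G}(f^*)\|\ge\|f-f^*\|/L$ for all $f,f^*$.

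Assumption 1 permits heteroskedasticity and weak serial dependence. Assumption 2 leaves the levels of the functions free, so it includes unit fixed effects and linear factor models. Assumption 3 is a uniform version of the injectivity condition in MW. We write $\mathcal M$ for the set of slopes, functions and error laws that satisfy Assumptions 1–3.

**Assumption 4 (Common factors).** We have $f_t=\tau_t+\zeta_t$. The $\zeta_t$ are i.i.d. and independent of $(\tau_t)$, with a fixed, strictly positive Schwartz density $\varphi$. The process $(\tau_t)$ may depend on $T$. There is a $\kappa\in[0,1]$ such that, for every $\eta>0$:

(a) $\tau_0=0$ and $\sup_t\mathbb E\|\tau_t-\tau_{t-1}\|\le C$;

(b) w.p.a.1, no unit ball contains more than $T^{\kappa+\eta}$ of $\tau_1,\dots,\tau_T$;

(c) w.p.a.1, these points can be covered by $T^{1-\kappa+\eta}$ unit balls.

Neither stationarity nor mixing is required. Every $\kappa$ occurs, for example with $\tau_t=t^{1-\kappa}\mu$ for $t\ge1$ and $\mu\ne0$. The next lemma treats the usual time series models.

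**Lemma 1.** Consider a process

$$\mu t+\sum_{s=1}^tw_s+n_t,\tag{3.1}$$

where the $w_s$ are i.i.d. with mean zero, all moments finite, and a covariance matrix of rank $m_1$. Every moment of $n_t$ is bounded uniformly in $t$ and $T$. Put

$$\kappa=\begin{cases}1&\text{if }\mu=0,\ m_1=0,\\ 1/2&\text{if }\mu=0,\ m_1=1,\\ 0&\text{if }\mu\ne0\text{ or }m_1\ge2.\end{cases}$$

(i) If $\tau_t$ has the form (3.1) for $t\ge1$, then (a)–(c) hold with this $\kappa$.

(ii) Suppose that $f_t$ itself has the form (3.1), and follows a finite-order vector autoregression with fixed initial values and nonsingular i.i.d. Gaussian innovations. Then Assumption 4 holds with this $\kappa$.

By the Granger representation theorem (Johansen, 1991), part (ii) covers Gaussian I(0) and I(1) autoregressions, with $m_1$ the number of common trends. Extracting white noise from such a process is the idea behind the canonical decomposition of Hillmer and Tiao (1982).

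Define $\delta=\max\{\delta_0,\delta_1,\delta_2,\delta_3\}$, where

$$\delta_0=(NT)^{-1/2},\qquad\delta_1=(NT^{1+\kappa})^{-\frac{2\lambda}{4\lambda+m}},$$

$$\delta_2=\begin{cases}(N^{1-m/4}\,T^{1+\lambda\kappa})^{-1/2}&m\le3,\\0&m\ge4,\end{cases}\qquad\delta_3=\begin{cases}a\,T^{-2/m}&m\le3,\\ a\,T^{-\frac{2\lambda}{4\lambda+m-4}}&m\ge4.\end{cases}$$

**Theorem 1 (Minimax rate).** Fix any factor process that satisfies Assumption 4, and any $\eta>0$.

(i) Even if estimators may use $F$ and its law,

$$\liminf_{N\to\infty}\ \inf_{\widehat\beta}\ \sup_{\mathcal M}\ \mathbb P\big(\|\widehat\beta-\beta\|\ge N^{-\eta}\delta\big)\ge\tfrac12.$$

(ii) Let $\widehat\beta=\widehat\beta_S$ if $4\lambda\kappa\rho\ge m(1+\rho)$, and $\widehat\beta=\widehat\beta_D$ otherwise. For suitable bandwidths depending on $(N,T,\lambda,m,\kappa,\rho,\eta)$,

$$\sup_{\mathcal M}\ \mathbb P\big(\|\widehat\beta-\beta\|\ge N^{\eta}\delta\big)\to0.$$

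In the first case of (ii), $\delta\asymp(NT)^{-1/2}$. In the second, $\delta\ge N^c(NT)^{-1/2}$ for large $N$.

The supremum is not taken over factor processes. The lower bound holds for each of them separately, including the ordinary Gaussian random walk.

The next two results concern inference. They hold along every sequence of models in $\mathcal M$. Let $\Sigma_v=(NT)^{-1}\sum_i\mathbb EV_i'V_i$ and $\Theta=(NT)^{-1}\sum_i\operatorname{var}(V_i'\varepsilon_i)$.

**Theorem 2 (Sufficient recurrence).** Suppose that Assumptions 1–4 hold and $4\lambda\kappa\rho>m(1+\rho)$. Let $b=(NT)^{-1/(4\lambda)}/\log N$. Then $\widehat\beta_S-\beta=O_p((NT)^{-1/2})$. If $\rho<1$, then also

$$\Theta^{-1/2}\Sigma_v\sqrt{NT}(\widehat\beta_S-\beta)\overset d\to\mathcal N(0,I_d).$$

This is the limit obtained by MW, and it therefore survives one driftless stochastic trend if $\lambda>m(1+\rho)/(2\rho)$. The estimator does not use $\kappa$ or $m$.

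Call $r=T^{-\upsilon}$ *admissible* if $0<\upsilon<1/m$ and $\rho(\kappa/m+\upsilon)<1/2$. The first condition gives a growing number of close pairs. The second keeps the pair bandwidth above the noise in the proxies.

**Theorem 3 (Any degree of recurrence).** Suppose that Assumptions 1–4 hold, $h=T^{-\kappa/m}/\log T$, and $r$ is admissible. Let $\eta>0$.

(i) We have $\widehat\beta_D-\beta=O_p\big(N^\eta(E_1+E_2+E_3)\big)$.

(ii) Put $\widehat S_i=X_i'W(y_i-X_i\widehat\beta_D)$, $\widehat A=\sum_{i\in I}X_i'WX_i$ and $\widehat{\mathcal V}=\widehat A^{-1}\big(\sum_{i\in I}\widehat S_i\widehat S_i'\big)\widehat A^{-1}$. If $E_1+E_3=o(E_2)$, then

$$(\widehat\beta_D-\beta)'\widehat{\mathcal V}^{-1}(\widehat\beta_D-\beta)\overset d\to\chi^2_d,\qquad\|\widehat{\mathcal V}\|^{1/2}=O_p(N^\eta E_2).$$

**Remark 2.** The matrix $\widehat{\mathcal V}$ is the usual variance estimator clustered by unit. Suppose that $4\lambda\kappa\rho<m(1+\rho)$ and $\delta_3=o(\delta)$. Lemma A1 then supplies an admissible $r$ with $E_1+E_3=o(E_2)$ and $E_2\le N^\eta\delta$. The Wald ellipsoid is then valid, and its diameter is within an arbitrarily small power of $N$ of the minimax rate. This covers $\kappa=0$, $m\le3$ and $N\asymp T$. We do not prove a limit distribution at the optimal rate when $\delta_3$ dominates.

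## 4. Implications for Simulation and Empirical Designs

The nonstationary experiment in MW, labeled E1.C, uses a bivariate Gaussian random walk. By Lemma 1, it has $\kappa=0$. Their $\sqrt{NT}$ result therefore cannot hold uniformly over $\mathcal M$ for this factor process, whatever the sieve or estimator. With $N\asymp T$ and $\lambda\ge3/2$, the minimax rate is $N^{-3/4}$. This does not conflict with their numerical findings, which concern one design with loadings drawn independently in the two equations.

In their application, MW difference the data because the averages appear to trend. Under nonlinearity, $g_i(f_t)-g_i(f_{t-1})$ depends on the level of the factors as well as on their change. Differencing therefore does not produce a model with stationary factors, and Theorem 1(i) applies to differenced estimators too. For the rate, the relevant questions are whether the factors drift and how many common trends they have. Separate unit root tests on the averages do not determine that number.

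## 5. Concluding Remarks

A linear factor model can extrapolate from one state of the economy to another. A nonparametric one can only compare similar states, so its precision depends on how often they recur. Under Assumptions 1–4 and $T\asymp N^\rho$ with $\rho\le1$, this paper gives the exact exponent of that dependence and estimators that attain it.

The results leave subpolynomial factors undetermined, and they do not cover $\lambda\le1$ or $T/N\to\infty$. The determinant estimator needs $m$, $\lambda$ and $\kappa$ as inputs. Its adaptive tuning and small-sample behavior have not been studied here.

## Appendix A. Proofs of Main Results

### A.1 Proof of Lemma 1

Consider (i). Condition (a) is immediate. For every $\eta>0$, $\max_t\|n_t\|\le T^\eta$ w.p.a.1. It therefore suffices to check (b) and (c) for $Y_t=\mu t+\sum_{s\le t}w_s$.

Condition (c) is trivial for $\kappa\in\{0,1\}$. For $\kappa=1/2$, Kolmogorov's inequality confines the path to a segment of length $T^{1/2+\eta}$ w.p.a.1.

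For (b), we use that a sum of $j$ i.i.d. vectors that are nondegenerate in $m_1$ dimensions falls in a given ball of fixed radius with probability at most $Cj^{-m_1/2}$ (Esseen, 1968). If $\mu\neq0$, Chebyshev's inequality gives $\mathbb P(\|Y_j\|\le4)\le C/j$. In all cases,

$$\Gamma_T\equiv\sum_{j=0}^T\mathbb P(\|Y_j\|\le4)\le CT^\kappa\log T.$$

The number of points in a unit ball is at most $\max_tR_t$, where $R_t=\#\{s\in[t,T]:\|Y_s-Y_t\|\le2\}$. Ordering the visit times and using independent increments gives $\mathbb ER_t^j\le j!\,\Gamma_T^j$. Markov's inequality with large $j$ and a union bound prove (b).

Consider (ii). The precision matrix of $(f_1',\dots,f_T')'$ is banded with bounded entries. Hence the covariance matrix is at least $\sigma^2I$ for some $\sigma>0$ that does not depend on $T$. On an extended probability space we can thus write $f_t=\tau_t+\zeta_t$, with $\zeta_t$ i.i.d. $\mathcal N(0,\sigma^2I_m)$ and independent of $(\tau_t)$. Apply (i) with $n_t-\zeta_t$ in place of $n_t$. ∎

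### A.2 Conventions

Write $A\preceq B$ if, for every $\eta>0$, $A\le N^\eta B$ for large $N$. For random quantities the inequality is to hold w.p.a.1. All bounds are uniform over $\mathcal M$.

Choose $C_T\to\infty$ so slowly that $C_T\preceq1$ and $\min_{\|x\|\le C_T^2}\varphi(x)\succeq1$. W.p.a.1, $\sum_t\|\tau_t-\tau_{t-1}\|\le C_TT$, and (b)–(c) hold with a deterministic sequence $\eta_T\to0$. We condition on such a path $(\tau_t)$ from now on.

The $f_t$ are then independent with densities $\varphi(\cdot-\tau_t)$, and $\max_t\|\zeta_t\|\preceq1$. By (b) and the rapid decay of $\varphi$, every partial derivative $\partial^\alpha\varphi$, including $\varphi$ itself, satisfies

$$\sup_x\sum_t\ \sup_{\|y-x\|\le1}|\partial^\alpha\varphi(y-\tau_t)|\preceq T^\kappa.\tag{A.1}$$

For a fold $I$, write $\widehat f_t=H(f_t)+e_t$, where $H$ and $e_t$ average $\mathcal G_i$ and $u_{i,t}$ over $i\notin I$. The fold contains at most a fraction $1/(2L^2)$ of the units. Assumptions 2 and 3 therefore give

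$$\|f-f^*\|/(2L)\le\|H(f)-H(f^*)\|\le L\|f-f^*\|.\tag{A.2}$$

The array $e=(e_t)$, the factors and the errors in $I$ are mutually independent.

By the fourth moment bound and $T\le CN$, w.p.a.1 no $\|u_{i,t}\|$ exceeds $\sqrt{N\log N}$. Bernstein's inequality for the variables truncated at this level gives

$$\bar e\equiv\max_t\|e_t\|\le N^{-1/2}\log^2N\quad\text{w.p.a.1}.\tag{A.3}$$

Below, $g$ denotes any $g_i$ or any coordinate of a $G_i$. These functions satisfy the bounds of Assumption 2 with a larger constant.

### A.3 Proof of Theorem 1

The following lemma is proved in Appendix B.2.

**Lemma A1.** If $4\lambda\kappa\rho\ge m(1+\rho)$, then $\delta\asymp\delta_0$. Otherwise $N^c\delta_0\le\delta\le Ca$ for large $N$, and for each $\eta>0$ some admissible $r$ gives $E_1+E_2+E_3\le N^\eta\delta$. If in that case $\delta_3=o(\delta)$, one can also arrange $E_1+E_3=o(E_2)$.

Part (ii) of the theorem follows from Lemma A1 and Theorem 3(i) in the second case. In the first case it follows from (A.7) below, with $b=(NT)^{-1/(4\lambda)}N^{\eta_1}$ and $\eta_1>0$ small. It remains to prove part (i).

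**A Gaussian submodel.** Let $\iota=(1,1,0,\dots,0)'/\sqrt2\in\mathbb R^{d+1}$, and let $\mathsf E$ embed $\mathbb R^m$ in the first $m$ coordinates. For $\theta\in[0,1]$, take

$$\mathcal G_i(f)=\mathsf Ef+\iota\,\psi_i(f),\qquad u_{i,t}\overset{\text{i.i.d.}}\sim\mathcal N(0,I+\theta\iota\iota').$$

This is the model (1.1)–(1.2) with $\beta=(\theta/(2+\theta),0,\dots,0)'$. It belongs to $\mathcal M$ if the $\psi_i$ satisfy the smoothness bounds of Assumption 2 with constant $1/2$. Given $F$, a sufficient statistic is

$$Z_{i,t}=\iota'(z_{i,t}-\mathsf Ef_t)=\psi_i(f_t)+\mathcal N(0,1+\theta).$$

Set $\theta=N^{-\eta/2}\delta$. We construct two priors for $(\psi_i)$, one paired with noise variance $1+\theta$ and the other with noise variance $1$. They will be independent of the factors and concentrated on $\mathcal M$ w.p.a.1. The two slopes differ by at least $\theta/3$. By Le Cam's two-point argument, it suffices to show that the total variation distance between the two laws of $(F,Z)$ tends to zero.

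If $\delta\asymp\delta_0$, take $\psi_i=0$. The Kullback–Leibler divergence is then $O(NT\theta^2)=o(1)$. By Lemma A1, we may assume from now on that $\delta\le Ca$.

**The priors.** For a small $\eta_1>0$, define

$$\ell=T^{-\kappa/m}N^{-\eta_1},\qquad a_1=\ell^{2\lambda}N^{-\eta_1},\qquad U=(\theta/a_1)^{1/(2\lambda)}.$$

Then $U\le1$ for large $N$ if $\eta_1$ is small enough. Fix an integer $M\ge4/\eta_1$.

Let $\chi_1$ be smooth, supported in $[-1,1]^m$, and such that $\sum_{j\in\mathbb Z^m}\chi_1(x-j)^2=1$. Let $\chi_2$ be smooth, equal to one on $[-3,3]^m$ and supported in $[-4,4]^m$. Let $\phi(x)\in\mathbb R^D$ be $\chi_2(x)$ times the vector of monomials of degree at most $M$.

Draw independent symmetric $D\times D$ matrices $\Xi_j$. Their entries on and above the diagonal are i.i.d. with density $\varpi^2$, where $\varpi$ is smooth and supported in $[-1/(2D),1/(2D)]$. Thus $\|\Xi_j\|\le1/2$. These matrices are common to all units. Given them, draw independent $\xi_{i,j}\sim\mathcal N(0,I_D+\Xi_j)$ and $\xi^*_{i,j}\sim\mathcal N(0,1)$, and put

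$$\psi_i^{0}(f)=\sqrt{a_1}\sum_j\xi_{i,j}'\phi(f/\ell-j),\qquad\psi_i^{1}(f)=\psi_i^0(f)+\sqrt\theta\sum_j\xi^*_{i,j}\chi_1\Big(\frac f{\ell U}-j\Big).$$

In both sums, keep only the terms whose support meets the ball of radius $T^2$. This ball contains every $f_t$ w.p.a.1. Hypothesis 0 uses $\psi_i^0$ and noise variance $1+\theta$. Hypothesis 1 uses $\psi_i^1$ and noise variance $1$.

There are polynomially many Gaussian coefficients, so w.p.a.1 all are at most $\log N$ in absolute value. The supports have bounded overlap. Each amplitude equals $N^{-\eta_1/2}$ times the $\lambda$th power of its scale. The smoothness constants are therefore $O(N^{-\eta_1/2}\log N)$, as required.

Given $(F,\Xi)$, the vectors $Z_i\in\mathbb R^T$ are i.i.d. and centered Gaussian. Let $\Phi_j$ have rows $\phi(f_t/\ell-j)'$. Under hypothesis 0, the covariance matrix is

$$\Sigma(\Xi)=(1+\theta)I_T+a_1\sum_j\Phi_j(I_D+\Xi_j)\Phi_j'.$$

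Under hypothesis 1 it is $\Sigma(\Xi)+\theta K$. The matrix $K$ has zero diagonal and entries bounded by one, and $K_{st}=0$ unless $\|f_s-f_t\|_\infty\le2\ell U$.

**Geometry of the path.** Call $s\ne t$ a neighbor of $t$ if $\|f_s-f_t\|\le8\sqrt m\,\ell$, and define

$$\Lambda_t=\prod_{s\text{ a neighbor of }t}\frac{8\sqrt m\,\ell}{\|f_s-f_t\|}\ \ge1.$$

By (A.1), the expected number of neighbors given $f_t$ is at most $N^{-\eta_1/2}$. By independence, $t$ has more than $M$ neighbors with probability at most $N^{-\eta_1(M+1)/2}$. Hence w.p.a.1 every period has at most $M$ neighbors.

For $0<p<m$, independence and (A.1) also give

$$\mathbb E\Lambda_t^p\le\exp\Big(T^{\kappa+o(1)}\int_{\|x\|\le8\sqrt m\ell}\Big(\frac{8\sqrt m\,\ell}{\|x\|}\Big)^pdx\Big)\le2\tag{A.4}$$

for large $N$, since the integral is $O(\ell^m)$.

**Absorbing entries of $K$ into the prior.** Fix an $F$ inside the ball, with distinct rows and at most $M$ neighbors per period. Consider a pair with $K_{st}\ne0$. Then $\Lambda_s,\Lambda_t\ge1/U$. Choose $j$ with $\|f_t/\ell-j\|_\infty\le1/2$, and write $x_n=f_n/\ell-j$ for each period $n$. Both $x_s$ and $x_t$ lie in $[-3,3]^m$. Every other period $n$ with $x_n\in[-4,4]^m$ is a neighbor of both.

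The polynomial

$$\prod_{n\text{ a neighbor of }t}\frac{(x-x_n)'(x_t-x_n)}{\|x_t-x_n\|^2}$$

has degree at most $M$, equals one at $x_t$, and vanishes at the neighbors of $t$. Its coefficient vector $b_t$ thus satisfies $\|b_t\|\le C\Lambda_t$, and $\Phi_jb_t$ is the $t$th coordinate vector. Construct $b_s$ in the same way. Adding

$$(\theta K_{st}/a_1)(b_sb_t'+b_tb_s')$$

to $\Xi_j$ adds $\theta K_{st}$ to entries $(s,t)$ and $(t,s)$ of $\Sigma(\Xi)$ and changes nothing else.

Do this for every unordered pair with $K_{st}\neq0$ and $\Lambda_s^2\Lambda_t^2\le Na_1^2$, and call the total shift $\Delta$. Each $j$ is used by at most $(M+1)^2$ pairs. Therefore

$$\Sigma(\Xi)+\theta K=\Sigma(\Xi+\Delta)+\theta K^*,\qquad\|\Delta\|_F^2\le C\theta^2\sum_{\text{absorbed pairs}}\Lambda_s^2\Lambda_t^2/a_1^2,$$

where $K^*$ retains the other pairs.

Since $\int(\varpi(x)-\varpi(x-y))^2dx\le Cy^2$, the Hellinger distance between the laws of $\Xi$ and $\Xi+\Delta$ is at most $C\|\Delta\|_F$. We can therefore couple the draws under the two hypotheses so that $\Xi^0=\Xi^1+\Delta$, except with probability $C\|\Delta\|_F$. Only this coupling depends on $F$, and the priors do not.

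On the coupling event, the two covariance matrices differ by $\theta K^*$, and both are at least $I_T$. The Kullback–Leibler divergence for $N$ units is then at most $N\theta^2\|K^*\|_F^2$. By Pinsker's inequality, the total variation distance given $F$ satisfies

$$\mathrm{TV}_F^2\le C\theta^2\sum_{K_{st}\ne0}\min\{N,\Lambda_s^2\Lambda_t^2/a_1^2\}.$$

Assign each pair to its member with the larger $\Lambda$, and use $\mathrm{TV}_F\le1$. This gives

$$\mathrm{TV}_F^2\le C\sum_t\min\{1,\ \theta^2N,\ \theta^2\Lambda_t^4/a_1^2\}\,1\{\Lambda_t\ge1/U\}.\tag{A.5}$$

**Conclusion.** Each summand in (A.5) is at most $\Lambda_t^p$ times any of

$$\theta^2NU^p,\qquad\theta^2N^{1-p/4}a_1^{-p/2}\ \ (p\le4),\qquad(\theta/a_1)^{p/2}\ \ (p\le4),\qquad(\theta/a_1)^2U^{p-4}\ \ (p\ge4).$$

Each expression is a positive power of $\theta$. At $p=m$ and $\eta_1=0$, they equal $1/T$ when, respectively:

- $\theta=\delta_1$;
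- $\theta=\delta_2$ and $m\le3$;
- $\theta=\delta_3$ and $m\le4$;
- $\theta=\delta_3$ and $m>4$.

Use the expression that corresponds to the largest $\delta_j$. Since $\theta=N^{-\eta/2}\delta$, it is $o(1/T)$ if $p<m$ is close enough to $m$ and $\eta_1$ is small enough. By (A.4) and (A.5), $\mathbb E\,\mathrm{TV}_F\to0$. ∎

### A.4 Proof of Theorem 2

We allow any $b\to0$ with $b\ge N^{-1/2}\log^2N$ and $T^\kappa b^m\ge N^c$. The bandwidth in the theorem qualifies, because $\lambda>1$ and $4\lambda\kappa\rho>m(1+\rho)$. So does the one used in Section A.3.

Fix a fold and a cube that contains some $\widehat f_s$. By (A.2) and (A.3), all periods $t$ in that cube have $\|f_t-f_s\|\le Cb$. Let $A$ be the Moore–Penrose inverse of $\nabla H(f_s)$, so that $\|A\|\le2L$. The derivative of $AH$ is within $1/2$ of the identity on a ball of fixed radius around $f_s$. Thus $AH$ has a local inverse with uniformly bounded smoothness constants.

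Let $P$ be the Taylor polynomial of degree $k$ of $g\circ(AH)^{-1}$ at $AH(f_s)$. Then $|g(f_t)-P(A\widehat f_t)|\le C(b^\lambda+\|e_t\|)$ in the cube. Uniformly in $g$,

$$T^{-1}\|M_Ig(F)\|^2\le CR,\qquad R\equiv b^{2\lambda}+T^{-1}\sum_t\|e_t\|^2=O_p(b^{2\lambda}+N^{-1}).\tag{A.6}$$

By Assumption 4(c), the number of balls of radius $b$ needed to cover the factors is $\preceq T^{1-\kappa}b^{-m}$. The proxies from each ball meet a bounded number of cubes. The rank $K_I$ of $P_I=I_T-M_I$ is therefore $o_p(T)$.

Now expand

$$\begin{aligned}\sum_{i\in I}X_i'M_I(y_i-X_i\beta)=\sum_{i\in I}\big[&V_i'\varepsilon_i-V_i'P_I\varepsilon_i+G_i(F)'M_I\varepsilon_i\\&+V_i'M_Ig_i(F)+G_i(F)'M_Ig_i(F)\big].\end{aligned}$$

Given $(F,e)$, the second, third and fourth sums have mean zero. Their variances are at most $CNK_I$, $CNTR$ and $CNTR$. The last sum is at most $CNTR$ in norm.

The analogous expansion of the denominator gives $(NT)^{-1}\sum_I\sum_{i\in I}X_i'M_IX_i=\Sigma_v+o_p(1)$. Here we use (A.6), the bound $\mathbb E[\operatorname{tr}V_i'P_IV_i\mid F,e]\le CK_I$, and the law of large numbers across units. Summing over the $J$ folds yields

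$$\sqrt{NT}(\widehat\beta_S-\beta)=\Sigma_v^{-1}\frac1{\sqrt{NT}}\sum_iV_i'\varepsilon_i+o_p(1)+O_p\big(\sqrt{NT}\,b^{2\lambda}+\sqrt{T/N}\big).\tag{A.7}$$

For any fixed matrix $B$ and unit vector $w$, Assumption 1 gives

$$c\|B\|_F^2\le\mathbb E(w'V_i'B\varepsilon_i)^2,\qquad\mathbb E(w'V_i'B\varepsilon_i)^4\le L\,\mathbb E\|B\varepsilon_i\|^4\le C\|B\|_F^4.\tag{A.8}$$

With $B=I_T$, Lyapunov's theorem applies to the leading term of (A.7). Since $\sqrt{NT}b^{2\lambda}\to0$ for the bandwidth in the theorem, both claims follow. ∎

### A.5 Proof of Theorem 3

Let $n=|I|\asymp N$. Admissibility and (A.3) give $r\le N^{-c}$, $Tr^m\ge N^c$ and, w.p.a.1, $\bar e\le N^{-c}hr$. By (A.2), whenever $\bar e\le hr$, all the weights $\omega_{\mathbf t}(lr)$ vanish outside the event

$$\mathcal A_{\mathbf t}=\{\|f_{t_1}-f_{t_0}\|\le Chr,\ \ \|f_{t_j}-f_{t_q}\|\le Ch\text{ for all }j\}.$$

Put $\nu_s=r^{-m}\sum_{\mathbf t\ni s}1_{\mathcal A_{\mathbf t}}$ and $\nabla_{r,w}\mathbf b(x)=[\mathbf b(x+rw)-\mathbf b(x)]/r$. We use three lemmas, which are proved in Appendix B.1.

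**Lemma A2.** We have $\max_s\mathbb E\nu_s\preceq1$ and $\mathbb E\sum_s\nu_s^2\preceq Tr^{-m}$. If $Y_{\mathbf t}$ is a function of $(f_{t_0},\dots,f_{t_q})$ with $|Y_{\mathbf t}|\le r^{-m}1_{\mathcal A_{\mathbf t}}$, then $\operatorname{var}\sum_{\mathbf t}Y_{\mathbf t}\preceq Tr^{-m}$.

**Lemma A3.** Let $e=0$, and fix $f_{t_2},\dots,f_{t_q}$ within $Ch$ of $f_{t_q}$. Write $f_{t_0}=f_{t_q}+hx$ and $f_{t_1}=f_{t_0}+hrw$, with $\|x\|,\|w\|\le C$ and $0<r\le1$. Then

$$c_{\mathbf t,\pi}'g(F)=h^\lambda r\ \mathbf b(x)'A\,\nabla_{r,w}\mathbf b(x).$$

Here $A$ is a bounded matrix, and $\mathbf b$ is a vector function with bounded $C^\lambda(\mathbb R^m)$ norm. Neither depends on $(x,w,r)$.

**Lemma A4.** Let $\mathbf b$ have bounded $C^\lambda(\mathbb R^m)$ norm, and let $\|w\|\le C$. Let $\Phi$ be smooth and vanish for $\|x\|\ge C$, with each derivative bounded on bounded sets. For $0<\vartheta<2\lambda-2$, the function

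$$\Psi(r)=\int\Phi\big(x,r,\mathbf b(x),\nabla_{r,w}\mathbf b(x)\big)\,dx$$

differs on $(0,1]$ from a polynomial of degree at most $\vartheta$ by $O(r^\vartheta)$. The constant depends only on $\vartheta$ and finitely many of the stated bounds.

**Elementary bounds.** Work on $\mathcal A_{\mathbf t}$ with $\bar e\le hr$. Let $c_j$ be the entry of $c_{\mathbf t,\pi}$ at $t_j$. The monomial columns of the determinant are bounded, and their rows 0 and 1 differ by $O(r)$. One of these columns is constant, so $\sum_jc_j=0$. Therefore

$$c_j=O(1),\qquad c_j=O(r)\ \ (j\ge2),\qquad c_0=-c_1+O(r).\tag{A.9}$$

In $c_{\mathbf t,\pi}'g(F)$ we may subtract $g(f_{t_q})$ from the last column, which then has size $O(h)$. Regarding $e$ as a variable, we get

$$|c_{\mathbf t,\pi}'g(F)|\le Chr,\qquad\|\nabla_e\,c_{\mathbf t,\pi}'g(F)\|\le C,\qquad\|\nabla_e^2\,c_{\mathbf t,\pi}'g(F)\|\le C/h.\tag{A.10}$$

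Together with Lemma A3, this gives the sharper bound

$$|c_{\mathbf t,\pi}'g(F)|\le C(h^\lambda r+\bar e).\tag{A.11}$$

The $s$th row of $W$ has absolute sum at most $C\nu_s$, and $|(Wg(F))_s|\le Cr\nu_s$. By Lemma A2, uniformly in $g$,

$$\sum_{s,t}|W_{st}|\preceq T,\qquad\|W\|_F^2\preceq Tr^{-m},\qquad\|Wg(F)\|^2\preceq Tr^{2-m},\qquad\operatorname{rank}W\preceq Tr^m.\tag{A.12}$$

**The factor term.** Let $B(e)=n^{-1}\sum_{i\in I}G_i(F)'Wg_i(F)$. Let $\overline B(e)$ be its expectation over $F$ with $e$ held fixed. By (A.11) and Lemma A2,

$$\|B(e)-\overline B(e)\|\preceq(ar^2+N^{-1})\sqrt{Tr^{-m}}=T(E_3+N^{-1/2}E_2).$$

The first and second derivatives of $r^m\omega_{\mathbf t}(lr)$ in $e$ are $O((hr)^{-1})$ and $O((hr)^{-2})$. By (A.10), the contribution of $\mathbf t$ to $B(e)$ thus has first and second derivatives bounded by $Cr^{-m}1_{\mathcal A_{\mathbf t}}$. Taylor's theorem and Lemma A2 give

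$$\Big\|\overline B(e)-\overline B(0)-\sum_sD_se_s\Big\|\preceq T\bar e^{\,2}\preceq T/N,$$

with nonrandom matrices $D_s$ satisfying $\max_s\|D_s\|\preceq1$. By Assumption 1, the linear term has mean zero and variance $\preceq T/N$. Since $T\le CN$, we obtain $\|\overline B(e)-\overline B(0)\|\preceq\sqrt{T/N}=Tr^{m/2}E_2$.

To bound $\overline B(0)$, first take $W(r)$ in place of $W$. Fix $i$, $\pi$, a coordinate of $G_i$, the periods $t_2,\dots,t_q$ and their factor values. Summing over $t_0$ and $t_1$ and taking expectations amounts to integrating against

$$\Gamma(f,f^*)=\sum_{t_0,t_1}\varphi(f-\tau_{t_0})\,\varphi(f^*-\tau_{t_1}),$$

where the sum is over distinct unused periods. By (A.1), $h^{2m}\Gamma$ and each of its derivatives are $\preceq1$.

Change variables to $(x,w)$ as in Lemma A3. The Jacobian is $h^{2m}r^m$. Let $\widetilde H(x)=[H(f_{t_q}+hx)-H(f_{t_q})]/h$, which has bounded $C^\lambda$ norm on bounded sets. The part of the weight that varies with $(x,w)$ is $r^{-m}\chi(\widetilde H(x))\chi(\nabla_{r,w}\widetilde H(x))$. By (A.2), it vanishes unless $\|x\|,\|w\|\le4L$.

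Stack into one vector $\mathbf b$ a cut-off version of $\widetilde H$ and the functions that Lemma A3 provides for $G_i$ and $g_i$. The integral then takes the form

$$h^{2\lambda}r^2\int_{\|w\|\le4L}\Psi_w(r)\,dw,$$

where each $\Psi_w$ is as in Lemma A4, up to a factor $\preceq1$. For any $\vartheta<2\lambda-2$, this is a polynomial in $r$ plus a remainder $\preceq ar^{2+\vartheta}$. The polynomial has no constant term and has degree below $Q$, so Step 4 removes it exactly.

By (A.1), the expected number of choices of $t_2,\dots,t_q$ with factors within $Ch$ of $f_{t_q}$ is $\preceq T$. Since $\vartheta$ is arbitrary, $\|\overline B(0)\|\preceq TE_1$. Altogether,

$$\|B(e)\|\preceq T(E_1+E_3+N^{-c}E_2).\tag{A.13}$$

**The denominator.** Let $\Omega_{\mathbf t}=n^{-1}\sum_{i\in I}\operatorname{var}(v_{i,t_1}-v_{i,t_0})$, which is at least $(2/L)I_d$. By (A.9),

$$n^{-1}\sum_{i\in I}\mathbb E[V_i'W(r)V_i\mid F,e]=\sum_{\mathbf t,\pi}\omega_{\mathbf t}(r)\{c_1^2\,\Omega_{\mathbf t}+O(r)\}.$$

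We make three replacements, each controlled by Lemma A2:

- Dropping the $O(r)$ terms costs $\preceq Tr$.
- Setting $e=0$ costs $\preceq T\bar e/(hr)$.
- Replacing the sum by its expectation costs $\preceq T(Tr^m)^{-1/2}$.

The cofactor $c_1$ involves neither $f_{t_1}$ nor $r$. Integrating the pair factor of the weight, including $r^{-m}$, over $f_{t_1}$ gives

$$h^m\int\chi\Big(\frac{H(f_{t_0}+hrw)-H(f_{t_0})}{hr}\Big)\varphi(f_{t_0}+hrw-\tau_{t_1})\,dw.$$

Replace this by $h^m\varphi(f_{t_0}-\tau_{t_1})\int\chi(\nabla H(f_{t_0})w)\,dw$. By (A.1), the total cost is $\preceq Tr^{\min(1,\lambda-1)}$. The result is a nonrandom matrix $\Sigma_0$ that does not depend on $r$. The same argument applies to each $lr$, and $\sum_l\gamma_l=1$. Hence

$$n^{-1}\sum_{i\in I}\mathbb E[V_i'WV_i\mid F,e]=\Sigma_0+O_p(TN^{-c}).\tag{A.14}$$

We claim that the smallest eigenvalue of $\Sigma_0$ is $\succeq T$. All its summands are positive semidefinite, so it suffices to use the tuples whose $\tau$'s lie within $4qC_T$ of each other. There are $\succeq T^{1+q\kappa}$ such tuples. If $\kappa>0$, assign each period to one ball from Assumption 4(c). At least half the periods then belong to groups of size $\succeq T^\kappa$. If $\kappa=0$, at least $T/2$ runs of $q+1$ consecutive periods qualify.

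For such a tuple, restrict the expectation to $\|f_{t_q}-\tau_{t_q}\|\le1$ and $f_{t_j}=f_{t_q}+hx_j$ with $\|x_j\|\le1/L$, for $j\ne1,q$. On this set the remaining $\chi$ factors equal one, and the densities are $\succeq1$. Also $\int\chi(\nabla H(f_{t_0})w)\,dw\ge c$. With $x_q=0$, we have uniformly

$$c_1=\pm\det\big[p(\pi\nabla H(f_{t_q})x_j)'\big]_{j\ne1}+o(1).$$

By (A.2) and the Cauchy–Binet formula, $|\det\pi\nabla H(f_{t_q})|\ge c$ for some $\pi$. For that $\pi$ the displayed determinant is a nonzero polynomial in the $x_j$, because the nonconstant monomials are linearly independent. By compactness of the set of possible matrices $\pi\nabla H$, the integral of its square is bounded below. Each such tuple thus contributes $\succeq h^{mq}$. Since $T^{1+q\kappa}h^{mq}\succeq T$, the claim follows.

By (A.12) and the fourth moment bound, $n^{-1}\sum_iV_i'WV_i$ differs from its conditional mean by $\preceq T/\sqrt N$. By (A.10) and Lemma A2, the terms of $\widehat A/n$ that involve $G_i(F)$ are $\preceq Tr$. Consequently,

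$$\|(\widehat A/n)^{-1}\|\preceq1/T.\tag{A.15}$$

**Proof of (i).** We have

$$\frac{\widehat A}n(\widehat\beta_D-\beta)=\frac1n\sum_{i\in I}V_i'W\varepsilon_i+\frac1n\sum_{i\in I}\big[G_i(F)'W\varepsilon_i+V_i'Wg_i(F)\big]+B(e).\tag{A.16}$$

Given $(F,e)$, both sums have independent centered terms. By (A.12), the first is $\preceq TE_2$ and the second is $\preceq rTE_2$. Part (i) follows from (A.13) and (A.15).

**Proof of (ii).** The $(1,1)$ entry of the left side of (A.14) is $\operatorname{tr}(W\Omega)$ for a matrix $\Omega$ with $\|\Omega\|\le C$. Thus $T\preceq\sqrt{\operatorname{rank}W}\,\|W\|_F$. With (A.12), this gives

$$Tr^{-m}\preceq\|W\|_F^2\preceq Tr^{-m}.\tag{A.17}$$

Let $S_i=V_i'W\varepsilon_i$ and $\Upsilon=\sum_{i\in I}\operatorname{var}(S_i\mid F,e)$. By (A.8), the eigenvalues of $\Upsilon$ are of order $n\|W\|_F^2$. Conditional applications of Lyapunov's theorem and Chebyshev's inequality give

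$$\Upsilon^{-1/2}\sum_{i\in I}S_i\overset d\to\mathcal N(0,I_d),\qquad\Upsilon^{-1/2}\Big(\sum_{i\in I}S_iS_i'\Big)\Upsilon^{-1/2}\overset p\to I_d.$$

The $E_j$ are powers of $N$ up to constants, so the hypothesis implies $E_1+E_3\le N^{-c}E_2$. By (A.13) and (A.17), the last two terms of (A.16) are therefore $o_p(\|W\|_F/\sqrt n)$.

It remains to replace $S_i$ by $\widehat S_i$. By (A.11), $\max_i\|G_i(F)'Wg_i(F)\|\preceq T(ar^2+N^{-1})$, and $ar^2=N^{-1/2}E_3/E_2$. Moreover, $\mathbb E[\|X_i'WX_i\|^2\mid F,e]\le C(\sum_s\nu_s)^2$. Using (A.12) and part (i),

$$\frac1n\sum_{i\in I}\|\widehat S_i-S_i\|^2\preceq\frac{T^2}N+Tr^{2-m}+T^2E_2^2\le CN^{-c}\,Tr^{-m}.$$

By (A.17), the left side is $o_p(\|W\|_F^2)$. This proves the chi-squared limit. The bound on $\widehat{\mathcal V}$ follows from (A.15) and (A.17). ∎

## Appendix B. Additional Results

### B.1 Proofs of the Auxiliary Lemmas

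**Proof of Lemma A2.** By (A.1), the expected number of factors in any fixed ball is $\preceq1$ if its radius is $Ch$, and $\preceq r^m$ if its radius is $Chr$.

The event $\mathcal A_{\mathbf t}$ imposes distance restrictions along a tree. The tree has the short edge $\{t_0,t_1\}$ and the long edges $\{t_j,t_q\}$ for $j\ne1,q$. Root it at $s$, and sum and integrate out the leaves one at a time. This gives $\sum_{\mathbf t\ni s}\mathbb P(\mathcal A_{\mathbf t})\preceq r^m$, which is the first claim.

If $\mathbf t^*$ overlaps $\mathbf t$ and both events occur, then every new period of $\mathbf t^*$ has its factor within $Ch$ of $f_{t_q}$. Summing over these new periods costs a factor $\preceq1$. Hence

$$\sum_{\mathbf t\cap\mathbf t^*\ne\emptyset}\mathbb P(\mathcal A_{\mathbf t}\cap\mathcal A_{\mathbf t^*})\preceq Tr^m,$$

which gives the second claim. Disjoint tuples are independent, so the variance is at most $\mathbb E\sum_s\nu_s^2+\sum_s(\mathbb E\nu_s)^2$. ∎

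**Proof of Lemma A3.** Let $\phi_1,\dots,\phi_{q+1}$ be the entries of $p(\pi[H(\cdot)-H(f_{t_q})])$, followed by $g(\cdot)-g(f_{t_q})$. Let $\sigma=\sum_{|\alpha|\le k}|\alpha|$. Then $c_{\mathbf t,\pi}'g(F)=h^{-\sigma}\det[\phi_l(f_{t_j})]$. Taylor's theorem gives

$$\phi_l(f_{t_q}+hx)=\sum_{|\alpha|\le k}a_{l\alpha}h^{|\alpha|}x^\alpha+h^\lambda R_l(x).$$

The $a_{l\alpha}$ are bounded, and the $R_l$ have bounded $C^\lambda$ norms on bounded sets.

Expand the determinant multilinearly in its columns. A term that uses the same monomial twice vanishes. There are $q+1$ columns and only $q$ monomials. A nonzero term therefore uses $j\ge1$ remainders and omits $j-1$ monomials. Each omitted monomial has degree below $\lambda$, so the power of $h$ in that term is at least $\sigma+\lambda$.

Thus $c_{\mathbf t,\pi}'g(F)$ is $h^\lambda$ times a bounded linear combination of determinants whose columns are values of monomials and of the $R_l$. Let $\mathbf b$ list these functions, cut off smoothly outside a large fixed ball. In each determinant, subtract row 0 from row 1, factor out $r$, and expand along these two rows. This gives the stated bilinear form. ∎

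**Proof of Lemma A4.** We may take $\vartheta$ noninteger. Choose a noninteger $\mu$ with $\vartheta/2<\mu<\lambda-1$. The last two arguments of $\Phi$ form the vector

$$A(x,r)=\Big(\mathbf b(x),\ \int_0^1\nabla\mathbf b(x+srw)w\,ds\Big).$$

Its entries are averages of translates of functions with bounded $C^\mu$ norm.

Let $\mathcal K$ have a smooth Fourier transform that equals one on the unit ball and vanishes outside the ball of radius two. For $j\ge0$, let $A_j$ be the convolution of $A$ in $x$ with $2^{jm}\mathcal K(2^j\cdot)$. All moments of $\mathcal K$ of positive order vanish. By Taylor's theorem, any derivative of $A_j$ of total order $n$ in $(x,r)$ is $O(2^{j(n-\mu)_+})$.

The kernel that produces $A_{j+1}-A_j$ has Fourier transform supported in an annulus. Fix an integer $l$ with $2l>\mu$, and let $\mathcal L$ be the Laplacian in $x$. Dividing that Fourier transform by the symbol of $\mathcal L^l$ gives

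$$A_{j+1}-A_j=\mathcal L^lD_j,\qquad\partial_r^nD_j=O(2^{j(n-\mu-2l)})\quad\text{for all }n\ge0.$$

The bound holds because the new kernel is a Schwartz function with all moments zero.

Let $\Psi_j$ be $\Psi$ with $A_j$ in place of $A$, and put

$$M_j=\int_0^1\nabla_A\Phi\big(x,r,A_j+s(A_{j+1}-A_j)\big)\,ds.$$

By the chain rule and the inequality $\sum_i(n_i-\mu)_+\le(\sum_in_i-\mu)_+$, the derivatives of $M_j$ of order $n$ are $O(2^{j(n-\mu)_+})$. Since $M_j$ has compact support in $x$, integration by parts gives

$$\Psi_{j+1}-\Psi_j=\int(A_{j+1}-A_j)'M_j\,dx=\int D_j'\,\mathcal L^lM_j\,dx.$$

By Leibniz's rule, the $n$th derivative of this difference is $O(2^{j(n-2\mu)})$ for every $n\ge0$. By interpolation, its $C^\vartheta[0,1]$ norm is $O(2^{j(\vartheta-2\mu)})$, which is summable. Since $\Psi_0$ is smooth and $\Psi_j\to\Psi$ uniformly, $\Psi$ has bounded $C^\vartheta[0,1]$ norm. Take its Taylor polynomial at zero. ∎

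### B.2 Choice of Bandwidth: Proof of Lemma A1

For every $r>0$, direct substitution in (2.1) gives

$$\delta_1=E_1^{\frac m{4\lambda+m}}E_2^{\frac{4\lambda}{4\lambda+m}},\qquad\delta_2=E_2^{1-\frac m4}E_3^{\frac m4}\ \ (m\le3),\qquad\delta_3=E_1^{\frac{m-4}{4\lambda+m-4}}E_3^{\frac{4\lambda}{4\lambda+m-4}}\ \ (m\ge4).\tag{B.1}$$

At $r=1$ we have $E_1=a$, $E_2=\delta_0$ and $E_3\le a$. The condition $4\lambda\kappa\rho\ge m(1+\rho)$ is equivalent to $a\le C\delta_0$. Under it, (B.1) and $\delta_3\le a$ give $\delta\asymp\delta_0$. If it fails, then $a\ge N^c\delta_0$, and hence $\delta_1\ge N^c\delta_0$ with a smaller $c$. Assume from now on that it fails.

*Case 1: $\delta_3\asymp\delta$.* If $m\le3$, take $r_0=T^{-1/m}$. Then $E_1\le E_3=\delta_3$, and $E_2\le C\delta$ by the formula for $\delta_2$. If $m\ge4$, take $r_0=T^{-1/(4\lambda+m-4)}$. Then $E_1=E_3=\delta_3$, and $E_2\le C\delta$ by the formula for $\delta_1$.

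*Case 2: $\delta_3=o(\delta)$.* Choose $r_0\le1$ so that $E_2=\delta$. By (B.1), $E_1\le\delta$. If $m\le3$, then also $E_3\le\delta$, and one of $E_1,E_3$ equals $\delta$. If $m\ge4$, then $\delta=\delta_1$, so $E_1=\delta$, and the formula for $\delta_3$ gives $E_3\le\delta$. In either situation, the term that equals $\delta$ increases in $r$ and is at most $\delta_3$ at $r=T^{-1/m}$. Hence $r_0\ge N^cT^{-1/m}$.

In both cases $T^{-1/m}\le r_0\le1$, all $E_j\le C\delta$, and $\max(E_1,E_3)\asymp\delta$. Therefore

$$N^{c-1}\le C\delta\le Car_0^2\le C\min\{a,\ (T^{-\kappa/m}r_0)^2\}.$$

This proves $\delta\le Ca$. It also shows that the exponent of $r_0$ satisfies the second admissibility condition strictly. An arbitrarily small change of that exponent makes it admissible, at a cost of at most $N^\eta$.

In Case 2, make this change by lowering $r$. The ratios $E_1/E_2$ and $E_3/E_2$ are increasing powers of $r$ and are at most one at $r_0$. Both then tend to zero. ∎

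## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Beyhum, J. and Mugnier, M. (2025). Inference after discretizing time-varying unobserved heterogeneity. arXiv:2412.07352.

Bombieri, E. and Pila, J. (1989). The number of integral points on arcs and ovals. *Duke Mathematical Journal*, 59.

Chen, J., Gao, J. and Li, D. (2012). Estimation in semi-parametric regression with non-stationary regressors. *Bernoulli*, 18.

Chen, K. and Freeman, H. (2026). Linear regression with common unobserved heterogeneity. arXiv:2610.25589.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 9.

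Freeman, H. and Kristensen, D. (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Freeman, H. and Weidner, M. (2023). Linear panel regressions with two-way unobserved heterogeneity. *Journal of Econometrics*, 237.

Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14.

Hillmer, S. C. and Tiao, G. C. (1982). An ARIMA-model-based approach to seasonal adjustment. *Journal of the American Statistical Association*, 77.

Honoré, B. E. and Powell, J. L. (2005). Pairwise difference estimators for nonlinear models. In *Identification and Inference for Econometric Models*. Cambridge University Press.

Johansen, S. (1991). Estimation and hypothesis testing of cointegration vectors in Gaussian vector autoregressive models. *Econometrica*, 59.

Kapetanios, G., Pesaran, M. H. and Yamagata, T. (2011). Panels with non-stationary multifactor error structures. *Journal of Econometrics*, 160.

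Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Annals of Statistics*, 35.

Maschmann, C. and Westerlund, J. (2025). Estimation of panel data models with nonlinear factor structure. arXiv:2512.03693.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica*, 74.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48.

Westerlund, J. (2018). CCE in panels with general unknown factors. *Econometrics Journal*, 21.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters*, 57.
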